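# A Sharp Complexity Threshold for Higher Central Moments of Interval Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When each observation is only known to lie in an interval, the largest possible sample variance is NP-hard to compute. We show that the fourth central moment $M_4$ can be easier than the variance, and that the skewness of the data decides when. Suppose that, for every distribution compatible with the data, the measurement errors are smaller than the standard deviation and the absolute skewness is at most $g$. If $g\le 1/\sqrt8$, the largest value of $M_4$ can be found in $O(n^2\log n)$ operations, however much the intervals overlap. If $g>1/\sqrt8$, finding it exactly is NP-hard. We determine the corresponding threshold for every even order $m\ge4$ and, for $m=4$, the exact boundary for errors of any size.

Behind these thresholds is a curvature criterion for smooth semialgebraic functions of finitely many moments. For compact classes of data, it separates polynomial time from NP-hardness except in degenerate and boundary cases. It also shows that the exact bounds on odd central moments of order $m\ge3$, on skewness, and on kurtosis are NP-hard to compute, even for arbitrarily accurate measurements.

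## 1 Formulation of the Problem

**Moments describe the shape of the data.** The $m$-th central moment of a sample $x_1,\ldots,x_n$ with mean $E$ is
$$M_m=\frac1n\sum_{i=1}^n(x_i-E)^m .$$
The variance $V=M_2=\sigma^2$, the skewness $M_3/\sigma^3$, and the kurtosis $M_4/\sigma^4-3$ are the standard summaries of spread, asymmetry, and tail weight.

**Data are often known only within intervals.** A measurement result $\widetilde x_i$ with error bound $\Delta_i$ tells us only that
$$x_i\in\mathbf x_i=[\underline x_i,\overline x_i]=[\widetilde x_i-\Delta_i,\widetilde x_i+\Delta_i].$$
A continuous statistic $S$ then has a range $[\underline S,\overline S]$ over the box $\mathbf x_1\times\ldots\times\mathbf x_n$. For which statistics, and for which data, can this range be computed?

**What is known.** Ferson et al. [2] proved that computing $\overline V$ is NP-hard. Higher moments were studied by Kreinovich, Longpré, Ferson, and Ginzburg [6]. For even $m$, they found $\underline M_m$ in quadratic time and $\overline M_m$ by trying all $2^n$ vertices of the box. When no $C$ intervals have a common point, they computed the remaining bounds in quadratic or cubic time, with factors exponential in $C$.

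Later work found more feasible cases by restricting how the intervals can be nested. Such restrictions arise when the data come from a few instruments or from a privacy partition [4, 7, 9, 13]. The bound $\overline V$ is also easy on average in a natural random model [11].

**What was missing.** The above worst-case conditions restrict the relative positions of the intervals, and they apply to the variance as well. They do not tell us whether different moments differ in difficulty. To our knowledge, it has also remained open whether the range of $M_3$ is NP-hard to compute.

**What we prove.** Without restrictions on overlap or nesting, the complexity depends on the shape of the distribution, and it does so differently for different statistics. Sections 2 and 3 give exact thresholds for even central moments. Section 4 gives a general criterion. Section 5 applies it to odd moments, skewness, and kurtosis. All proofs are in Section 6.

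**Conventions.** Endpoints are rational numbers written in binary. Exact values, i.e., degenerate intervals, are allowed, but at least one interval is non-degenerate. The statistic and the class of data are fixed, and an algorithm only has to work on inputs from the class. We call computing $\overline S$ *NP-hard on a class* if comparing $\overline S$ with a given rational number is NP-hard for inputs from that class. As for the variance, this concerns exact computation and does not rule out good approximations.

## 2 First Result: A Sharp Threshold for $\overline M_m$ for Even $m$

**Definition 1.** *A distribution is* compatible *with the data if it has the form $(\mu_1+\ldots+\mu_n)/n$, where each $\mu_i$ is a probability distribution on $\mathbf x_i$.*

These are the distributions that the data do not exclude, as in the theory of partial identification [8]. Samples from the box correspond to point masses $\mu_i$. For even $m\ge4$, we measure the asymmetry of a distribution by
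$$G_m=\frac{|M_{m-1}|}{M_{m-2}^{(m-1)/(m-2)}} .$$
Thus, $G_4$ is the absolute skewness.

**Definition 2.** *For $g,\rho>0$, the data belong to the class $\mathcal C_m(g,\rho)$ if every compatible distribution satisfies $\max_i\Delta_i<\rho\sigma$ and $G_m\le g$.*

**Theorem 1.** *Let $m\ge4$ be even, and let $g_m=2^{-(m-1)/(m-2)}$.*

*(a) On $\mathcal C_m(g_m,1)$, the bound $\overline M_m$ can be computed in polynomial time, with $O(n^2\log n)$ arithmetic operations and comparisons.*

*(b) For all $g>g_m$ and $\rho>0$, computing $\overline M_m$ is NP-hard on $\mathcal C_m(g,\rho)$.*

*(c) For all $g>0$ and $\rho>0$, computing $\overline V$ is NP-hard on $\mathcal C_m(g,\rho)$.*

So, on one and the same class, the variance is hard and the higher moment is easy. Part (a) is achieved by the following algorithm:

- For each non-degenerate interval, form the polynomial
$$s_i(t)=\frac{(\overline x_i-t)^m-(\underline x_i-t)^m}{m(\overline x_i-\underline x_i)} .$$
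- Let $t$ run from $-\infty$ to $+\infty$. Keep the indices listed in decreasing order of $s_i(t)$, exchanging neighbors whenever their order changes.
- For every initial segment of every list that appears, take $x_i=\overline x_i$ on this segment and $x_i=\underline x_i$ elsewhere, and compute $M_m$.
- Return the largest value found.

For example, take the exact values $-10,-10,10,10$ and two intervals $[-1,1]$. These data belong to $\mathcal C_4(g_4,1)$. The algorithm puts both unknown values at the same endpoint and returns $\overline M_4\approx6711.2$; opposite endpoints give only $6667$. In contrast, the variance is largest at opposite endpoints. This need to balance the choices is what makes the variance hard.

## 3 Second Result: The Exact Boundary for $\overline M_4$ (Case of Errors of Any Size)

For $0<g\le g_4=1/\sqrt8$, let
$$\rho^*(g)=\sqrt{\frac32\cos\Big(\frac23\arcsin 2g\Big)} .$$

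**Theorem 2.** *If $g\le1/\sqrt8$ and $\rho\le\rho^*(g)$, then the algorithm of Section 2 computes $\overline M_4$ on $\mathcal C_4(g,\rho)$. For all other $g,\rho>0$, computing $\overline M_4$ is NP-hard on $\mathcal C_4(g,\rho)$.*

As $g$ grows from $0$ to $1/\sqrt8\approx0.354$, the admissible error decreases only from about $1.22\sigma$ to about $1.14\sigma$. Beyond this skewness, no fixed accuracy is sufficient.

## 4 Third Result: A Criterion for General Moment Statistics

Fix $d\ge2$, and let $\gamma(t)=(t,t^2,\ldots,t^d)$. The *moment vector* of a sample or a distribution is the mean of $\gamma$. The moment vectors of all compatible distributions form a compact convex set $Y$. A *shape* is the moment vector of a finite sample with at least $d$ distinct values.

**Definition 3.** *A* moment statistic *is a function $S(x)=F\big(\frac1n\sum_i\gamma(x_i)\big)$, where $F$ is twice continuously differentiable on an open set $\Omega\subseteq\mathbb R^d$ and is semialgebraic, i.e., its graph is a Boolean combination of polynomial inequalities with rational coefficients.*

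Central moments, cumulants, skewness, and kurtosis are all of this type. We always assume that $Y\subset\Omega$. Lower bounds are covered by passing to $-F$. For $y\in\Omega$, define
$$p_y(t)=\nabla F(y)\cdot\gamma(t),\qquad Q_y(w)=\tfrac12\,w^T\nabla^2F(y)\,w .$$
The polynomial $p_y$ gives the first-order effect of one observation: at a sample with moment vector $y$, we have $\partial S/\partial x_i=p_y'(x_i)/n$. Difficulties arise when this effect does not favor either endpoint.

**Definition 4.** *A triple $(y,a,b)$ is a* tie *in the following two cases:*

- *$a<b$ and $p_y(a)=p_y(b)=\max_{[a,b]}p_y$;*
- *$a=b$, $p_y'(a)=0$, and $p_y''(a)\ge0$; we then call $a$ a* valley *of $y$.*

*A tie is* simple *if $p_y'$ has at most one zero, counted with multiplicity, among the points $t\in[a,b]$ with $p_y(t)=p_y(a)$.*

**Definition 5.** *The* curvature *of a tie is $K=\max(A,B)$, where:*

- *$A=Q_y(e)$, and $e$ is the mean of $\gamma'$ over $[a,b]$;*
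- *$B$ is the smallest value of $Q_y(w)$ over the vectors $w$ of the segment from $\gamma'(a)$ to $\gamma'(b)$ that satisfy $\nabla F(y)\cdot w=0$.*

Such vectors $w$ exist because $p_y'(a)\le0\le p_y'(b)$. The number $A$ is the second-order effect of moving one observation across its interval. The number $B$ is the effect of moving two observations in opposite directions across almost equal nested intervals. Their signs can differ: for $M_3$ with $E=0$ and $\sigma=1$, the tie with endpoints $1/\sqrt3\pm\sqrt2$ has $A=-2\sqrt3$ and $B=2\sqrt3$.

Let $D\subseteq\Omega\times\{(a,b):a\le b\}$. We say that the data *belong to $D$* if $(y,\underline x_i,\overline x_i)\in D$ for every $y\in Y$ and every non-degenerate $\mathbf x_i$. The interior of $D$ is taken relative to $\Omega\times\{a\le b\}$.

**Theorem 3.** *Let $S$ be a moment statistic.*

*(a) Suppose that $D$ is compact, that $\nabla F\neq0$ on $D$, and that every tie in $D$ has $K>0$. Then, for data belonging to $D$, the algebraic number $\overline S$ can be computed exactly in polynomial time.*

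*(b) Suppose that the interior of $D$ contains a simple tie $(y,a,b)$ such that $y$ is a shape and $K<0$. Then computing $\overline S$ is NP-hard for data belonging to $D$.*

The algorithm for (a), whose details are given in the proof, has four steps:

- List the possible orderings of $0$ and the numbers $p_y(\overline x_i)-p_y(\underline x_i)$, and the possible positions of the roots of $p_y'$ among the endpoints.
- Divide the intervals into a bounded number of blocks, each consisting of nearly equal intervals that contain the same roots.
- In each block, try polynomially many ways of assigning each $x_i$ to an endpoint or to a root.
- For each assignment, maximize $S$ over the at most $d-1$ unknown roots.

*Comments.* The exponent in (a) depends on $F$ and $D$. We do not settle the cases left between (a) and (b), such as compact classes whose smallest curvature is exactly $0$.

The reduction in (b) turns a Partition instance with $k$ numbers into $O(k)$ intervals. Under the Exponential Time Hypothesis, Partition cannot be solved in time $2^{o(k)}$ times a polynomial in the input length [5]. Under this hypothesis, the exponential dependence on $n$ and $C$ in [6] is therefore unavoidable on all our hard classes.

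Several ingredients come from earlier work. Reducing from Partition is the approach of [2]. Describing extrema by the roots of a derivative is the method of [6], and is related to the degree principle for symmetric polynomials [12]. Exchange arguments are standard for non-nested intervals [9, 13], and so is enumerating linear functions in a fixed dimension for convex objectives [10].

## 5 Fourth Result: Odd Moments, Skewness, and Kurtosis (Case of Accurate Measurements)

We call the data *$\varepsilon$-close* to a shape $y^0$ if all $\Delta_i\le\varepsilon$ and the moment vector of $\widetilde x_1,\ldots,\widetilde x_n$ is within $\varepsilon$ of $y^0$. For such data, it is enough to look at valleys. At a valley $t$, the curvature is $K=Q_y(\gamma'(t))$.

**Theorem 4.** *Let $S$ be a moment statistic, and let $y^0\in\Omega$ be a shape at which $\partial F/\partial y_d\ne0$.*

*(a) If $K>0$ at every valley of $y^0$, then, for some $\varepsilon>0$, the bound $\overline S$ can be computed in polynomial time on data $\varepsilon$-close to $y^0$.*

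*(b) If $K<0$ at some valley $t$ with $p_{y^0}''(t)>0$, then, for every $\varepsilon>0$, computing $\overline S$ is NP-hard on data $\varepsilon$-close to $y^0$.*

If two observations $x_i$ and $x_j$ lie at the same valley, then $\partial^2S/\partial x_i\partial x_j=2K/n^2$. So the sign of $K$ tells us whether such observations gain by moving together or by moving apart.

**Theorem 5.** *(a) For every shape $y^0$ and every $\varepsilon>0$, computing either endpoint of the range is NP-hard on data $\varepsilon$-close to $y^0$ for each of the following statistics: $M_m$ with odd $m\ge3$ (here $d=m$), skewness ($d=3$), and kurtosis ($d=4$).*

*(b) Consider the lower bound of the fourth cumulant $M_4-3\sigma^4$ on data $\varepsilon$-close to a shape $y^0$. If the absolute skewness of $y^0$ is below $5/\sqrt8$, computing this bound is NP-hard for every $\varepsilon>0$. If it is above $5/\sqrt8$, the bound can be computed in polynomial time for some $\varepsilon>0$.*

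## 6 Proofs

The hardness parts of Theorems 1 and 2 use Theorem 3, whose proof does not depend on them.

We use the following standard facts [1]. When the number of variables and the degrees are bounded, one can in polynomial time eliminate quantifiers over the reals, list all sign patterns of a family of polynomials, and compare or approximate the resulting algebraic numbers.

**Formulas for central moments.** A substitution $t\mapsto c_1t+c_0$ with $c_1>0$ acts affinely on moment vectors. It multiplies each specific statistic considered here by a positive constant. Hence it preserves ties and the signs of $A$ and $B$, and we may assume that $E=0$. The binomial formula then gives
$$M_m(y+sw)=M_m+s\,(w_m-mM_{m-1}w_1)+s^2\Big(\tbinom m2M_{m-2}w_1^2-mw_1w_{m-1}\Big)+O(s^3).$$
Thus, $p_y(t)=t^m-mM_{m-1}t$. If $w=\langle\gamma'(t)\rangle$ is an average of $\gamma'$ with respect to some probability distribution, then
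$$\nabla F(y)\cdot w=m\big(\langle t^{m-1}\rangle-M_{m-1}\big),\qquad Q_y(w)=\tbinom m2\big(M_{m-2}-2\langle t^{m-2}\rangle\big). \tag{1}$$
In particular, for a tie with $a<b$, the uniform distribution on $[a,b]$ satisfies
$$\langle t^{m-1}\rangle=M_{m-1},\qquad\text{and}\qquad A>0\iff\langle t^{m-2}\rangle<M_{m-2}/2. \tag{2}$$

Also, for even $m\geq4$, the asymmetry $G_m$ takes every non-negative value on shapes. Indeed, the strictly increasing samples of size $N\ge m$ form a convex set. On this set, $G_m$ is continuous and vanishes at equally spaced samples. It approaches its value at $(0,\ldots,0,1)$, which is of order $N^{1/(m-2)}$.

**Lemma 1.** *Let $m\geq4$ be even. The algorithm of Section 2 needs $O(n^2\log n)$ operations, on numbers of polynomial length. It returns $\overline M_m$ if $A>0$ for every tie $(y,\underline x_i,\overline x_i)$ with $y\in Y$ and $\underline x_i<\overline x_i$.*

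**Proof.** Take a compatible distribution that maximizes $M_m$, and let $y$ be its moment vector. Each $\mu_i$ is concentrated on the maximizers of $p_y$ on $\mathbf x_i$; otherwise, moving mass to a maximizer would increase $M_m$ to first order. Since $p_y$ is strictly convex, these maximizers are endpoints.

Suppose that both endpoints of a non-degenerate interval are maximizers. Then they form a tie, and one of them carries positive mass. Moving a little mass to the other changes $y$ by $se$ for a small $s\ne0$. This changes $M_m$ by $As^2+O(s^3)>0$, a contradiction.

So each $\mu_i$ is a point mass, and we have a sample that attains $\overline M_m$. In the original coordinates, $p_y(t)=(t-E)^m-mM_{m-1}t+\text{const}$. Therefore, among the non-degenerate intervals, $s_i(E)>M_{m-1}$ when $x_i=\overline x_i$, and $s_i(E)<M_{m-1}$ when $x_i=\underline x_i$. The indices with $x_i=\overline x_i$ thus form an initial segment of the list for $t$ near $E$, and the algorithm examines this sample.

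Each difference $s_i-s_j$ has degree at most $m-2$. We order identical polynomials by index, so there are $O(n^2)$ exchanges. A priority queue stores, for each pair of neighbors, the next point immediately after which their order is wrong. Each exchange then costs $O(\log n)$ operations. It alters only one initial segment, and we update the $m$ power sums of the corresponding sample in $O(1)$ operations. ∎

**Proof of Theorem 1.** (a) The case $m=4$ follows from Theorem 2, since $\rho^*>1$. So let $k=m-2\ge4$. By Lemma 1, it is enough to rule out a tie $(y,a,b)$ with $A\le0$, where $y\in Y$ and $[a,b]$ is a non-degenerate input interval.

Normalize so that $E=0$ and $M_k=1$. Then $\sigma\le1$, so $b-a<2$. By reflection, we may assume that $a+b\ge0$. By (2),
$$P:=\langle t^k\rangle\ge\tfrac12,\qquad G_m=\langle t^{k+1}\rangle .$$
We will show that $G_m>2^{-1-1/k}=g_m$, which contradicts the definition of the class.

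If $a\ge0$, this is the strict Jensen inequality. Otherwise, let $\alpha=-a$. Then $0<\alpha\le b$, and $\alpha b<1$ because $\alpha+b<2$. We have
$$\frac12\le P=\frac{b^{k+1}+\alpha^{k+1}}{(k+1)(b+\alpha)}\le\frac{b^k}{k+1}.$$
Hence $b^k\ge(k+1)/2>(1+1/k)^k$. The last inequality is checked directly for $k=4$, and follows from $(1+1/k)^k<3$ for $k\ge6$. It follows that
$$(k+1)b>k+2,\qquad \alpha^{k+1}<b^{-k-1}\le\frac2{(k+1)b}<\frac13 .$$
Now,
$$(k+2)G_m=\frac{b^{k+2}-\alpha^{k+2}}{b+\alpha}=(k+1)bP-\alpha^{k+1}.$$
Therefore,
$$2(k+2)G_m>k+2-\tfrac23>k+2-\ln2>(k+2)\,2^{-1/k},$$
where the last step uses $2^{1/k}\ge1+(\ln2)/k$. This gives $G_m>g_m$.

(b) Choose a shape with $E=0$ and $g_m<G_m<g$. Its valley $t=M_{m-1}^{1/(m-1)}$ is non-zero, so it is a simple tie. By (1),
$$K=\tbinom m2M_{m-2}\big(1-2G_m^{(m-2)/(m-1)}\big)<0 .$$
Apply Theorem 3(b) to the open set $D=\{G_m<g,\ b-a<2\rho\sigma\}$.

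(c) Use the same $D$ and a shape with $G_m=0$, and regard $V$ as a function of $m$ moments. By (1) for the second moment, $t=E$ is a simple tie with $K=-1$. ∎

**Proof of Theorem 2.** For $g>1/\sqrt8$, Theorem 1(b) applies. So let $g=\frac12\sin3\theta_0$ with $0<\theta_0\le\pi/12$. Then $\rho^*(g)^2=\frac32-3\sin^2\theta_0$.

Normalize so that $E=0$ and $\sigma=1$, and write an interval as $[c-r,c+r]$ with $r>0$. Since $p_y$ is strictly convex, (1) shows that this interval gives a tie exactly when
$$M_3=c\,(c^2+r^2).$$
This tie is simple, and $A=6-4(3c^2+r^2)$.

First let $\rho\le\rho^*(g)$, and suppose that an input interval gives a tie with $A\le0$. Then $3c^2+r^2\ge\frac32$ and $r<\rho^*(g)$, so $|c|>\sin\theta_0$. If $|c|\ge1/\sqrt2$, then $|M_3|>|c|^3\ge1/\sqrt8\ge g$. Otherwise, $|c|=\sin\theta$ with $\theta_0<\theta<\pi/4$, and
$$|M_3|\ge|c|\big(\tfrac32-2c^2\big)=\tfrac12\sin3\theta>\tfrac12\sin3\theta_0=g .$$
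Both cases contradict the definition of the class, so Lemma 1 applies.

Now let $\rho>\rho^*(g)$. To compute $B$, put weights $(1\pm\kappa)/2$ on the points $c\pm r$. The condition $\langle t^3\rangle=M_3$ gives $\kappa=-2cr/(3c^2+r^2)$. Then $\langle t^2\rangle=c^2+r^2+2\kappa cr$, and (1) gives
$$B=6-12\,\frac{3c^4+r^4}{3c^2+r^2}.$$
Take $c=\sin\theta$ with $\theta$ slightly below $\theta_0$, and take $r^2=\frac32-3c^2$. Then $r<\rho$, $c(c^2+r^2)<g$, $A=0$, and
$$B=-12(1-2c^2)(1-4c^2)<0 .$$
Increasing $r$ slightly makes $A<0$ and preserves the three strict inequalities. Choose a shape with $E=0$, $\sigma=1$, and $M_3=c(c^2+r^2)$. Then apply Theorem 3(b) to $D=\{G_4<g,\ b-a<2\rho\sigma\}$. ∎

**Proof of Theorem 3(a).** Let $x$ maximize $S$ on the box, let $y$ be its moment vector, and let $p=p_y$. Since $\nabla F(y)\ne0$, the polynomial $p'$ has at most $d-1$ real zeros, which we call the *roots*. Every $x_i$ that lies in the interior of its interval is a root. Since $S$ is symmetric, the same holds for every permutation of $x$ that stays in the box.

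Below, we only consider non-degenerate intervals, and we write them as $\mathbf x_i=[a_i,b_i]$. Let $Z_i$ be the set of roots in $\mathbf x_i$, and let
$$v_i=\gamma(b_i)-\gamma(a_i),\qquad \varphi_i=\nabla F(y)\cdot v_i=p(b_i)-p(a_i).$$
Call $i$ *high* if $x_i=b_i\notin Z_i$; in this case $p'(b_i)>0$. Call $i$ *low* if $x_i=a_i\notin Z_i$; in this case $p'(a_i)<0$. For all other indices, $x_i\in Z_i$.

**Lemma 2.** *There are $\eta>0$ and $n_0$, depending only on $F$ and $D$, with the following property. Let $n\ge n_0$, let $i$ be high, let $j$ be low, and let $Z_i=Z_j\ne\emptyset$. If $\mathbf x_i\ne\mathbf x_j$, $|a_i-a_j|\le\eta$, and $|b_i-b_j|\le\eta$, then $\varphi_i>\varphi_j$.*

**Proof.** Let $Z=Z_i=Z_j$. We have $a_j<\min Z$ and $\max Z<b_i$. The polynomial $p$ strictly decreases from $\min(a_i,a_j)$ to $\min Z$, and strictly increases from $\max Z$ to $\max(b_i,b_j)$.

If $a_i\ge a_j$ and $b_i\ge b_j$, this monotonicity gives $\varphi_i>\varphi_j$. If $a_i\le a_j$ and $b_i\le b_j$, exchanging the values $x_i$ and $x_j$ keeps us in the box and puts a non-root in the interior of an interval, which is impossible. So we may assume that one interval lies in the interior of the other.

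If the lemma is false, there is a sequence of such cases with $n\to\infty$, $\eta\to0$, and $\varphi_i\le\varphi_j$. By compactness, we may assume that $(y,a_i,b_i)$ and $(y,a_j,b_j)$ tend to a point $(y^*,a,b)\in D$. Let $p^*=p_{y^*}$.

Suppose that moving $x_i$, $x_j$, or both within their intervals changes $\sum_k\gamma(x_k)$ by $w$. Optimality and Taylor's formula give
$$n\,\nabla F(y)\cdot w+Q_\xi(w)\le0 \tag{3}$$
for some $\xi$ between $y$ and $y+w/n$. Since $w$ is bounded, $\xi\to y^*$.

*The limit is a tie.* If $a<b$, fix $t\in(a,b)$, and move either $x_i$ or $x_j$ to $t$. Dividing (3) by $n$ and passing to the limit, we get $p^*(t)\le p^*(b)$ and $p^*(t)\le p^*(a)$. By continuity, $p^*(a)=p^*(b)=\max_{[a,b]}p^*$. If $a=b$, the inequalities $a_j<b_i$ and $p'(a_j)<0<p'(b_i)$ imply that $(p^*)'(a)=0$ and $(p^*)''(a)\ge0$.

*This tie has $A\le0$.* Both $v_i/(b_i-a_i)$ and $v_j/(b_j-a_j)$ tend to $e$. If $A>0$, then (3) with $w=-v_i$ and with $w=v_j$ eventually gives $\varphi_i>0>\varphi_j$, contrary to our assumption.

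*This tie has $B\le0$.* Move both values to their opposite endpoints, so that $w=v_j-v_i$. By (3),
$$0\le n(\varphi_j-\varphi_i)=n\,\nabla F(y)\cdot w\le-Q_\xi(w). \tag{4}$$
Let $h>0$ be the difference between the lengths of the two intervals; then $h\to0$. Up to sign, $w/h$ is the mean of $\gamma'$ over the two pieces by which the intervals differ. Along a subsequence, this mean tends to a point $w^*$ of the segment from $\gamma'(a)$ to $\gamma'(b)$. Since $Q_\xi(w)=O(h^2)$, (4) gives $\nabla F(y^*)\cdot w^*=0$ and $Q_{y^*}(w^*)\le0$.

Thus, $D$ contains a tie with $K\le0$, a contradiction. ∎

We return to the theorem. If $n<n_0$, we use quantifier elimination directly. Otherwise, we make a bounded number of guesses, each with polynomially many options, and try all combinations.

First, we guess the ordering, with equalities, of $0$ and the numbers $\varphi_i$. It is determined by a sign pattern of the linear functions $\lambda\cdot v_i$ and $\lambda\cdot(v_i-v_j)$ of $\lambda\in\mathbb R^d$, so the options can be listed. We also guess the number of roots and their positions among the endpoints.

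Next, we cut the plane into squares of rational side at most $\eta$. A *block* consists of the indices whose points $(a_i,b_i)$ lie in the same square and whose sets $Z_i$ equal the same set $Z$. Since $D$ is compact, the number of blocks is bounded. If $Z=\emptyset$, the sign of $\varphi_i$ determines $x_i$.

Let $Z\ne\emptyset$. We guess a subset $T$ of the block that contains all its high indices and none of its low ones. If there are no high indices, $T=\emptyset$ works. Otherwise, let $i$ be a high index with the smallest $\varphi_i$. By Lemma 2, one of the following works:

- If no low index has the interval $\mathbf x_i$, take the indices $k$ of the block with $\varphi_k\ge\varphi_i$.
- If some low index has this interval, take the indices with $\varphi_k>\varphi_i$, together with the high copies of $\mathbf x_i$. After permuting values among the copies, we may assume that the high copies come first.

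So polynomially many options for $T$ suffice.

Suppose that $k\in T$ is high and that $l\in T$ has $x_l\in Z$. Then $b_l\le b_k$; otherwise, exchanging their values would put the non-root $b_k$ in the interior of $\mathbf x_l$. Hence the high values are the largest upper endpoints in $T$.

List $T$ by decreasing $b_k$. Every point of $Z$ lies in every interval of the block. So we can permute the values in such a way that an initial part of the list takes its upper endpoints, and the following parts take the successive roots from $Z$. We guess the lengths of these at most $d$ parts. The rest of the block is treated in the same way, using increasing $a_k$ and lower endpoints.

Each combination of guesses assigns every $x_i$ to an endpoint or to one of at most $d-1$ unknowns. We let each unknown range over the intersection of the intervals assigned to it, and we discard the combination if an intersection is empty. We then maximize $S$ by quantifier elimination. All the points considered lie in the box, and the correct guesses cover a permutation of $x$. Therefore, the largest value found is $\overline S$. ∎

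**Proof of Theorem 3(b).**

*Step 1: preparing the tie.* Call a tie *proper* if $a<b$, $p_y'(a)<0<p_y'(b)$, and $p_y<p_y(a)$ on $(a,b)$. A simple tie can be made proper by slightly changing the level $p_y(a)$ and moving the endpoints accordingly:

- If $a=b$, then $p_y''(a)>0$, and we raise the level.
- If $a<b$ and neither endpoint is a zero of $p_y'$, we also raise the level.
- Otherwise, exactly one endpoint is a zero of $p_y'$. It is a non-degenerate local maximum, and no interior point reaches the level. We lower the level.

For a simple tie, the vector $w$ in Definition 5 is unique, so $A$ and $B$ change continuously and stay negative. Proper ties also persist under small changes of $y$ and of the level.

We may therefore start with a proper tie $(y^0,a,b)$ in the interior of $D$, with $A,B<0$ and a rational level $\ell$. We may also assume that $y^0$ is the moment vector of a rational sample $z_1,\ldots,z_N$ in which $z_1,\ldots,z_d$ are distinct.

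Let $p=p_{y^0}$. For small $s$, let $a(s)$ and $b(s)$ be the solutions of $p(t)=\ell+s$ near $a$ and $b$. These are smooth functions. The vector $v(s)=\gamma(b(s))-\gamma(a(s))$ satisfies
$$\nabla F(y^0)\cdot v(s)=0. \tag{5}$$
We have $v(0)=(b-a)e$. Also,
$$v'(0)=\frac{\gamma'(b)}{p'(b)}-\frac{\gamma'(a)}{p'(a)}$$
is a positive multiple of the vector $w$ that defines $B$. Since $A,B<0$, there is a rational $c>0$ such that
$$Q_\xi(u)\le-c\quad\text{whenever } |\xi-y^0|\le c\text{ and } u \text{ is within } c \text{ of } v(0)\text{ or } v'(0). \tag{6}$$

*Step 2: the instance.* The Partition problem asks whether given positive integers $q_1,\ldots,q_k$ admit signs $\tau_i=\pm1$ with $\sum\tau_iq_i=0$. It is NP-complete [3]. Append $q_{k+1}=\ldots=q_{2k}=0$. The question is then equivalent to the existence of $2k$ signs for which both
$$J_0=\sum_{i=1}^{2k}\tau_i\qquad\text{and}\qquad J_1=\sum_{i=1}^{2k}\tau_iq_i$$
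vanish.

Let $\delta$ be the reciprocal of a sufficiently large fixed integer. The constants in $O(\cdot)$ below depend neither on $\delta$ nor on the instance. Put
$$U=\sum q_i,\qquad \varepsilon=\delta/U^2,\qquad L=k/\delta,\qquad n=LN+2k .$$
The data consist of the $2k$ intervals $[a_i,b_i]=[a(\varepsilon q_i),b(\varepsilon q_i)]$ and $L$ copies of exact values $z_1',\ldots,z_N'$. We take $z_j'=z_j$ for $j>d$, and we choose the other values so that
$$\sum_{j=1}^d\big(\gamma(z_j')-\gamma(z_j)\big)=\frac1L\sum_{i=1}^{2k}\Big(y^0-\frac{\gamma(a_i)+\gamma(b_i)}2\Big). \tag{7}$$
The right-hand side is $O(\delta)$. The Jacobian of the left-hand side at $z'=z$ is $d!$ times a non-zero Vandermonde determinant. By the inverse function theorem, (7) has a solution with $z_j'=z_j+O(\delta)$.

All compatible moment vectors are within $O(k/n)=O(\delta)$ of $y^0$. Hence, for small $\delta$, the data belong to $D$. We make the endpoints rational in Step 5.

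*Step 3: the maximum is attained at a vertex.* As a function of a single $x_i$, the quantity $nS$ has derivative $p'(x_i)+O(\delta)$. In small fixed neighborhoods of $a$ and $b$, this derivative does not vanish. Between these neighborhoods, $p$ stays below $\ell$ by a fixed amount, so $nS$ is smaller there than at $x_i=a_i$. Thus, at a maximum, each $x_i$ is an endpoint.

*Step 4: the gap.* Encode a vertex by taking $\tau_i=1$ for $b_i$ and $\tau_i=-1$ for $a_i$. By (7), its moment vector is $y^0+u/(2n)$, where
$$u=\sum_i\tau_i\,v(\varepsilon q_i)=J_0\,v(0)+\varepsilon J_1\,v'(0)+O(\delta\varepsilon).$$
Here we used $\sum(\varepsilon q_i)^2\le\varepsilon^2U^2=\delta\varepsilon$. Note also that $\varepsilon|J_1|\le\delta$. By (5) and Taylor's formula,
$$S=F(y^0)+\frac{Q_\xi(u)}{4n^2}\qquad\text{with } \xi=y^0+O(\delta).$$
For small $\delta$, there are three cases:

- If $J_0\ne0$, then $u/J_0=v(0)+O(\delta)$. By (6), $Q_\xi(u)\le-c\le-c\varepsilon^2$.
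- If $J_0=0$ and $J_1\ne0$, then $u/(\varepsilon J_1)=v'(0)+O(\delta)$. By (6), $Q_\xi(u)\le-c\varepsilon^2$.
- If $J_0=J_1=0$, then $|Q_\xi(u)|=O(\delta^2\varepsilon^2)\le c\varepsilon^2/4$.

Let $\Gamma=c\varepsilon^2/(4n^2)$. If the Partition instance has a solution, then $\overline S\ge F(y^0)-\Gamma/4$. Otherwise, $\overline S\le F(y^0)-\Gamma$.

*Step 5: rounding.* The functions $a(s)$ and $b(s)$, and the local inverse used in (7), are fixed Lipschitz semialgebraic functions. Also, $\log(1/\Gamma)$ is polynomial in the input length. So we can, in polynomial time, replace all endpoints and exact values by rationals within $\delta\Gamma$ of them.

The data still belong to $D$, and $\overline S$ changes by $O(\delta\Gamma)<\Gamma/8$. Comparing $\overline S$ with a rational number within $\Gamma/8$ of $F(y^0)-5\Gamma/8$ now decides the Partition instance. ∎

**Proof of Theorem 4.** (a) One of $d-1$ and $d$ is even, so on $\varepsilon$-close data the mean of $|\widetilde x_i|^{d-1}$ is bounded. Hence $Y$ lies within $C_1\varepsilon$ of $y^0$, for a constant $C_1$ and all $\varepsilon\le1/2$.

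For small $\varepsilon$, the leading coefficient of $p_y$ keeps its sign on this ball. All real roots of $p_y'$ then lie in $[-R+1,R-1]$ for a fixed integer $R$. An input interval that is not contained in $[-R,R]$ misses this segment. So $S$ is monotone in that variable, in a known direction, and we replace the interval by the appropriate endpoint. If any non-degenerate intervals remain, the data now belong to the compact set
$$D_\varepsilon=\{|y-y^0|\le C_1\varepsilon,\ -R\le a\le b\le R,\ b-a\le2\varepsilon\}.$$

Suppose that $D_\varepsilon$ contains a tie with $A\le0$ for arbitrarily small $\varepsilon$. The interval of every tie contains a valley, namely a minimizer of $p_y$ on it. Passing to a limit gives a valley $t$ of $y^0$ with $Q_{y^0}(\gamma'(t))\le0$, contrary to the assumption. So Theorem 3(a) applies for some $\varepsilon>0$.

(b) The triple $(y^0,t,t)$ is a simple tie in the interior of $\{|y-y^0|<\varepsilon,\ b-a<2\varepsilon\}$. Apply Theorem 3(b). ∎

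**Proof of Theorem 5.** All these statistics satisfy $\partial F/\partial y_d\ne0$, so we can use Theorem 4. Normalize the shape so that $E=0$ and $\sigma=1$.

*Odd moments.* The valley is $t=M_{m-1}^{1/(m-1)}>0$, and $p''(t)>0$. By Hölder's inequality, $|M_{m-2}|\le t^{m-2}$, so (1) gives $K<0$. The lower bound follows by reflecting the data.

For the remaining statistics, let $\beta_3$ and $\beta_4$ be the values of $M_3$ and $M_4$ at $y^0$. Along the line $y^0+s\gamma'(t)$, we have, up to $O(s^3)$,
$$M_2=1+2ts-s^2,\qquad M_3=\beta_3+3(t^2-1)s-6ts^2,$$
$$M_4=\beta_4+4(t^3-\beta_3)s+6(1-2t^2)s^2 .$$
In the expansion of $F$ along this line, the coefficient of $s$ is $p'(t)$, and the coefficient of $s^2$ is $Q_{y^0}(\gamma'(t))$.

*Skewness.* Writing $F-\beta_3=(M_3-\beta_3M_2^{3/2})/M_2^{3/2}$, we get $p'(t)=3(t^2-\beta_3t-1)$. Its positive root is a valley with $p''>0$. At this root,
$$K=-6t-\tfrac32\beta_3(t^2-1)=-t\big(6+\tfrac32\beta_3^2\big)<0 .$$
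The lower bound again follows by reflection.

*Kurtosis.* In the same way, $p'(t)=4(t^3-\beta_4t-\beta_3)$, and at each root of $p'$,
$$Q_{y^0}(\gamma'(t))=(6+2\beta_4)(1-2t^2).$$
The sample that defines $y^0$ has at least four distinct values, so the mean of $(x^2-\beta_3x-1)^2$ is positive. This is Pearson's inequality $\beta_4>1+\beta_3^2$. It gives
$$p'(1/\sqrt2)<-2\sqrt2\,(\beta_3+1/\sqrt2)^2\le0,$$
and similarly $p'(-1/\sqrt2)>0$. Hence $p'$ has three simple roots, separated by the points $\pm1/\sqrt2$. The outer roots are valleys for $F$, and the middle root is a valley for $-F$. In each case, $K<0$.

*Fourth cumulant.* For $F=3M_2^2-M_4$, we get
$$p'(t)=4(\beta_3+3t-t^3),\qquad Q_{y^0}(\gamma'(t))=12(2t^2-1).$$
The valleys are the solutions $t\in[-1,1]$ of $t^3-3t=\beta_3$. The function $t^3-3t$ is odd and strictly decreasing on this segment, and it equals $-5/\sqrt8$ at $t=1/\sqrt2$. If $|\beta_3|<5/\sqrt8$, there is therefore a valley with $|t|<1/\sqrt2$, where $p''>0$ and $K<0$. If $|\beta_3|>5/\sqrt8$, every valley has $|t|>1/\sqrt2$, and hence $K>0$. ∎
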